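# The Complexity of Exchange Bijections for Conservative Interleaving

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative interleaving algorithms explore by replacing a few arms of a safe set with arms of a recommended set. The GCW algorithm of Takemura (2023) makes these replacements along a bijection under which every combination of replacements is feasible. The action sets that always admit such bijections are the bases of strongly base-orderable matroids, and it was left open whether the bijection can be computed efficiently. We answer this question for feasibility oracles, rational matrices, and matrices over a fixed finite field. With an oracle, a randomized algorithm needs $4^{k-O(\log^2 k)}$ queries for sets of $k$ arms, while $4^k$ queries reveal the whole instance. For rational matrices, finding the bijection is $\Sigma_2^p$-hard. Both results hold under the promise that the matroid is strongly base-orderable, and we show that testing this promise is $\Pi_3^p$-complete. In contrast, we give a polynomial-time algorithm over every fixed finite field.

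## 1. Introduction

In a combinatorial semi-bandit problem, a learner repeatedly chooses a feasible set of $k$ arms and observes their rewards. Exploration can make a single round arbitrarily bad, which is unacceptable when each round serves a different user. Katariya et al. (2019) addressed this by interleaving: the learner keeps most arms of a baseline and replaces only a few. Takemura (2023) extended the idea to time-dependent contexts with the Greedy on Confidence Widths (GCW) algorithm.

In each round, GCW pairs the arms of a safe set with those of a recommended set so that any choice of one arm per pair is feasible. We call such a pairing an *exchange bijection*. Takemura (2023) showed that the action sets in which it always exists are exactly the bases of strongly base-orderable matroids. However, GCW assumes that the bijection is known (Assumption 3.8 there), and obtaining it efficiently is the first open question of that paper. The question also matters outside bandits. For example, the theorem of Davies & McDiarmid (1976) on packing common bases is proved by superimposing two exchange bijections.

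This paper determines the complexity of the problem, as summarized in Table 1. Our main contribution is that, in general, the definition admits essentially no shortcut. It has three quantifiers: for all pairs of bases, there is a bijection, under which all exchanges are feasible. For rational matrices, none of them can be removed unless the polynomial hierarchy collapses. With an oracle, exhaustive querying is optimal up to a quasi-polynomial factor.

*Table 1.* Finding an exchange bijection in a strongly base-orderable matroid.

| Input | Complexity | Reference |
|---|---|---|
| Uniform or partition matroid | Polynomial | Katariya et al. (2019) |
| Gammoid with its digraph | Polynomial | Classical; see Mason (1972) |
| Matrix over a fixed finite field | Polynomial | **Theorem 4.1** |
| Rational matrix | $\Sigma_2^p$-hard; testing the promise is $\Pi_3^p$-complete | **Theorem 5.1** |
| Rational matrix of a gammoid | Not polynomial unless NP = RP | **Theorem 5.2** |
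| Oracle | $4^{k-O(\log^2 k)}$ queries | **Theorem 6.1** |

The difficulty in the lower bounds is the promise. One pair of bases must be hard, while each of the exponentially many other pairs must still have an exchange bijection.

We overcome this difficulty in two ways. For matrices, we associate a matroid with the 0/1 solutions of a linear system, so that it is strongly base-orderable exactly when every non-solution has a short certificate. For oracles, we forbid random sets at almost the largest density at which an exchange bijection can be expected to survive. We show that one survives for all pairs simultaneously, and that the survivors are too rare to find.

## 2. Related Work

### 2.1. Conservative Bandits

Wu et al. (2016) and Kazerouni et al. (2017) constrain the cumulative reward relative to a baseline. Katariya et al. (2019) constrain every round. Replacing one arm at a time needs only the bijection of Brualdi (1969), which exists in every matroid and is found by bipartite matching. GCW replaces several arms at once and relies on the stronger property studied here.

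### 2.2. Strongly Base-Orderable Matroids

The property goes back to Brualdi & Scrimger (1968). Bonin & Savitsky (2016) constructed infinitely many excluded minors, and Bérczi & Schwarcz (2023) studied relaxations. We know of no earlier lower bound for finding the bijection under the promise.

The closest oracle lower bounds hide one special set, a method of Jensen & Korte (1982). Soto (2014) used it for matroid parity in strongly base-orderable matroids, and Bérczi & Schwarcz (2021) used it for packing common bases. One hidden set cannot give Theorem 6.1, because the $2^k$ queries that check a candidate either confirm it or expose that set. We instead compare a random and a planted distribution, as Achlioptas & Coja-Oghlan (2008) do for random constraint satisfaction.

Hliněný (2007) encoded a subset-sum condition in rational spikes. Our matroids are generalized spikes in the sense of Brettell et al. (2019). Short certificates of Boolean functions were studied by Umans (2001) and Blanc et al. (2023); our contribution is their correspondence with exchange bijections. Our algorithm combines the grid theorem of Geelen et al. (2007) with dynamic programming in the style of Hliněný (2006).

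## 3. Problem Setting

### 3.1. Exchange Bijections

Let $\mathcal S$ be the family of bases of a matroid of rank $k$ on $N$ arms.

**Definition 3.1.** For $A,B\in\mathcal S$, a bijection $\rho:A\to B$ is an *exchange bijection* if
$$(A\setminus J)\cup\rho(J)\in\mathcal S\quad\text{for all }J\subseteq A. \tag{1}$$
The family $\mathcal S$ is *exchangeable*, and the matroid is *strongly base-orderable*, if every pair in $\mathcal S$ has an exchange bijection.

Taking $|J|=1$ shows that $\rho$ fixes each arm of $A\cap B$. We therefore regard a bijection between two $k$-sets $A,B$ as a perfect matching between $A\setminus B$ and $B\setminus A$. It *generates* the sets that consist of $A\cap B$ and one arm from each pair. A generated set other than $A$ and $B$ is *intermediate*. Condition (1) says that all generated sets are feasible, so it is symmetric in $A$ and $B$.

We consider three tasks.

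- **FIND:** given an exchangeable $\mathcal S$ and $A,B\in\mathcal S$, output an exchange bijection.
- **EXIST:** given $\mathcal S$ and $A,B\in\mathcal S$, decide whether an exchange bijection exists.
- **RECOGNIZE:** given $\mathcal S$, decide whether it is exchangeable.

### 3.2. Input Models

In the *matrix model*, the arms are the columns of a $k\times N$ matrix of rank $k$, and $\mathcal S$ consists of the column bases. In the *oracle model*, the algorithm may ask whether a set is independent.

GCW replaces at most $n$ arms per round for a parameter $n$, so it uses (1) only for $|J|\le n$. Our lower bounds apply to this weaker requirement with $n$ in place of $k$. Indeed, one can take a hard instance of rank $n$ and add $k-n$ arms that belong to every feasible set.

The known results that we use are stated in Appendix A.

## 4. Proposed Algorithm

In this section, we solve FIND over finite fields.

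**Theorem 4.1.** *For matrices over $\mathrm{GF}(q)$, Algorithm 1 solves FIND in time $c(q)N^4$, where $c(q)$ depends only on $q$.*

After contracting $A\cap B$ and deleting the arms outside $A\cup B$, the ground set $E$ is the disjoint union of $A$ and $B$. Write $\langle X\rangle$ for the span of $X$, and let $\Gamma_L=\langle L\rangle\cap\langle E\setminus L\rangle$. By Theorems A.1 and A.2, we can compute a rooted binary tree with leaf set $E$ such that $\dim\Gamma_L\le w$ for the leaf set $L$ of every subtree. Here $w\ge1$ depends only on $q$.

Let $P$ be a matching of $A$–$B$ pairs inside $L$, and let $U(P)$ list the unmatched arms of $L$ from left to right. We call $P$ *admissible* if $|U(P)|\le w$ and $X\cup U(P)$ is independent for every choice $X$ of one arm per pair. Its *signature* records:

- for each position in $U(P)$, whether that arm lies in $A$ or $B$;
- for each set of positions, with corresponding arms $U'\subseteq U(P)$, the family of subspaces $\langle X\cup U'\rangle\cap\Gamma_L$ as $X$ varies.

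The number of possible signatures at a node is bounded by a function of $q$.

**Algorithm 1** Matching along a branch decomposition

1. Compute $E$, the tree, and the spaces $\Gamma_L$.
2. Store the empty matching at each leaf.
3. Process the inner nodes from the bottom up. At each node, consider all stored matchings $P_1,P_2$ of its two children and all matchings $P_{12}$ of $A$–$B$ pairs between $U(P_1)$ and $U(P_2)$. Store $P_1\cup P_2\cup P_{12}$ if it is admissible and its signature is new at this node.
4. Return a perfect matching stored at the root.

*Proof of Theorem 4.1.* Fix an exchange bijection $\rho$ and a node $L$. Suppose that $a$ pairs lie inside $L$, $b$ pairs lie outside, and $c$ pairs cross. By (1), the ranks of $L$ and $E\setminus L$ are at least $a+c$ and $b+c$. The rank of $E$ is $a+b+c$, so $c\le\dim\Gamma_L\le w$. Hence the restriction of $\rho$ to $L$ is admissible.

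Let $L_1,L_2$ be the children of $L$. For independent sets $Y_j\subseteq L_j$, put $W_j=\langle Y_j\rangle\cap\Gamma_{L_j}$. Then
$$\langle Y_1\rangle\cap\langle Y_2\rangle=W_1\cap W_2,\qquad \langle Y_1\cup Y_2\rangle\cap\Gamma_L=(W_1+W_2)\cap\Gamma_L .$$
Both identities hold because $y_j\in\langle Y_j\rangle$ and $y_1+y_2\in\langle E\setminus L\rangle$ imply $y_j\in\Gamma_{L_j}$. Thus the admissibility and signature in line 3 can be computed from $P_{12}$ and the signatures of $P_1,P_2$ alone.

By induction, every node stores a matching with the same signature as the restriction of $\rho$. In particular, the root stores an admissible perfect matching, which is an exchange bijection. Each of the $O(N)$ nodes needs a number of Gaussian eliminations bounded in terms of $q$. □

## 5. Complexity Analysis

In this section, we show that the situation over the rationals is very different.

**Theorem 5.1.** *The following hold for rational matrices.*

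1. *RECOGNIZE is $\Pi_3^p$-complete, and EXIST is $\Sigma_2^p$-complete.*
2. *Given a 3-CNF $\varphi$ for which $\exists x\,\forall z\,\neg\varphi(x,z)$ is true, one can construct in polynomial time an instance of FIND, any solution of which yields a valid $x$ in polynomial time.*

*Consequently, a polynomial-time algorithm for FIND implies $\mathrm P=\mathrm{NP}$. A polynomial-time algorithm with a SAT oracle implies that the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$.*

Hardness persists for gammoids, the standard source of exchangeable families, when the digraph is not supplied.

**Theorem 5.2.** *If FIND has a polynomial-time algorithm for rational matrices that represent gammoids, then $\mathrm{NP}=\mathrm{RP}$.*

We prove Theorem 5.1 below and defer the missing proofs to Appendix B.

### 5.1. Matroids from Linear Systems

Consider $2k$ arms arranged in *legs* $\{a_v,b_v\}$, $v\in[k]$. A leg is *full* in a set if the set contains both of its arms. For $g\in\{0,1\}^k$, the *transversal* $T_g$ contains $a_v$ if $g_v=0$ and $b_v$ if $g_v=1$. For $\mathcal H\subseteq\{0,1\}^k$, define
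$$\mathcal S(r,\mathcal H)=\{X: |X|=k,\ X\text{ has at most }r\text{ full legs}\}\setminus\{T_h:h\in\mathcal H\}.$$

**Lemma 5.3.** *Let $r\ge1$, and let $\mathcal L$ be a system of integer linear equations in 0/1 variables for which the zero vector is not a solution. Let $\mathcal H$ consist of the solutions, with every coordinate repeated $r+1$ times. In time polynomial in $r$ and the size of $\mathcal L$, one can compute a rational matrix whose column bases are $\mathcal S(r,\mathcal H)$.*

### 5.2. Bijections and Certificates

A *certificate* for $g\notin\mathcal H$ is a set $C$ of coordinates such that no $h\in\mathcal H$ agrees with $g$ on all of $C$. The next two lemmas are the core of the reduction. The first extracts a certificate from a bijection.

**Lemma 5.4.** *Let $r\ge1$. Suppose that $g\notin\mathcal H$ and all members of $\mathcal H$ vanish on a given set of $2r$ legs. Then one can construct $B\in\mathcal S(r,\mathcal H)$ such that every exchange bijection between $T_g$ and $B$ yields a certificate for $g$ of size at most $r$. Both steps take polynomial time.*

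The second shows that certificates of exactly this size suffice for *all* pairs of bases. Two distinct legs $u,u'$ are *twins* if $h_u=h_{u'}$ for all $h\in\mathcal H$.

**Lemma 5.5.** *Suppose that every leg has a twin and that $|\mathcal H|\le2^{2r/3}$. If every $g\notin\mathcal H$ has a certificate of size at most $r$, then $\mathcal S(r,\mathcal H)$ is exchangeable.*

### 5.3. Proof of Theorem 5.1

Membership in $\Pi_3^p$ and $\Sigma_2^p$ follows from Definition 3.1.

For hardness, let $\varphi(x,y,z)$ be a 3-CNF in which each of $x,y,z$ has $n\ge2$ variables. Call $x$ a *witness* for $y$ if $\varphi(x,y,\cdot)$ is unsatisfiable. Deciding whether every $y$ has a witness is $\Pi_3^p$-complete by Theorem A.3.

**The system.** A *block* has the following 0/1 variables:

- selectors $s_0,\dots,s_n$;
- $Y_{i,\lambda}$ for $0\le i\le n$ and each literal $\lambda$ of $y$;
- $Q_\lambda$ for each literal of $x$ or $z$, and $P_\lambda$ for each literal of $x$;
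- two slack variables $e_K,e'_K$ for each clause $K$.

For a literal of $y$, write $Q_\lambda=Y_{0,\lambda}$. The equations of the block are
$$Y_{i,\lambda}+Y_{i,\neg\lambda}=s_i,\qquad Q_\lambda+Q_{\neg\lambda}=s_0,\qquad \sum_{\lambda\in K}Q_\lambda=s_0+e_K+e'_K,$$
$$P_\lambda=Q_\lambda+s_i\quad\text{for }\lambda\in\{x_i,\neg x_i\},\ i\in[n].$$

Let $m>n$ be the number of variables in a block. Take $t=3m$ disjoint blocks, shared variables $y_1,\dots,y_n$, and two dummy variables required to be zero. Require also that the selectors of all blocks sum to one, and that $y_j$ equals the sum of $Y_{i,y_j}$ over all $i$ and all blocks. Set $r=(t+1)n$.

In a solution, exactly one selector is one, and all other blocks vanish. There are two types of solutions with a given $y$.

- If the selector is $s_i$ with $i\ge1$, the support in its block is
$$D_i=\{s_i,P_{x_i},P_{\neg x_i}\}\cup\{Y_{i,\lambda}:\lambda\text{ is true under }y\}.$$
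These solutions always exist, and $D_1,\dots,D_n$ are disjoint.
- If the selector is $s_0$, the variables $Q_\lambda$ encode a satisfying assignment $(x,y,z)$, and the variables $P_\lambda$ encode $x$. Every satisfying assignment gives such a solution in every block.

Apply Lemma 5.3 to this system. Every leg has a twin, the dummies supply at least $2r$ legs that vanish on $\mathcal H$, and
$$|\mathcal H|\le t2^m\le2^{4t/3}\le2^{2r/3}.$$
A vector that is not constant on the copies of some variable, or is nonzero on a dummy, has a certificate of size at most two. For all other vectors, it suffices to consider certificates made of the original variables.

**If every $y$ has a witness, the family is exchangeable.** Let $g$ be a non-solution with zero dummies. There are three cases.

- If $g$ is nonzero in two blocks, one nonzero variable from each forms a certificate.
- If $g$ is nonzero in exactly one block, take that block together with $y$. A solution agreeing with $g$ there vanishes on the other blocks and would equal $g$. This certificate has size $m+n\le r$.
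- If $g$ vanishes on all blocks, let $x$ be a witness for its $y$-part. Take $y$ and, in every block, the $n$ variables $P_\lambda$ with $\lambda$ false under $x$. These $r$ variables exclude both types of solutions.

Lemma 5.5 now gives exchangeability.

**A bijection yields a witness.** Given $y$, let $g$ have this $y$-part and vanish elsewhere. By Lemma 5.4, an exchange bijection for one explicit pair yields a certificate $C$ for $g$ with $|C|\le r<t(n+1)$.

Some block contains at most $n$ variables of $C$. In that block, $C$ must meet every $D_i$. Hence it contains exactly one variable of each $D_i$ and no other variable of the block. Choose $x$ so that $P_\lambda\notin C$ for every literal $\lambda$ true under $x$. If some $z$ satisfied $\varphi(x,y,z)$, the corresponding solution in this block would agree with $g$ on $C$. Thus $x$ is a witness.

These two implications prove the hardness of RECOGNIZE. For formulas in which $y$ does not occur, they prove the hardness of EXIST and part 2.

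Finally, run an algorithm for FIND within its polynomial time bound and check the extracted $x$. One SAT query performs the check, so an algorithm with a SAT oracle gives $\Sigma_2^p\subseteq\mathrm P^{\mathrm{NP}}$. To solve circuit satisfiability, let $\varphi(x,z)$ state that $z$ lists the gate values on input $x$ and that the output is zero. The witnesses are the satisfying inputs, and they can be checked without an oracle. □

## 6. Lower Bounds on Queries

In this section, we determine the query complexity of FIND.

**Theorem 6.1.** *There is a constant $c$ such that the following holds for all sufficiently large $k$. For every randomized algorithm making at most $Q\ge1$ queries, there is an instance of FIND of rank $k$ on $2k$ arms on which it succeeds with probability at most*
$$k^{c\log k}\sqrt{Q/4^k}.$$

Querying all $k$-sets between $A\cap B$ and $A\cup B$ takes at most $\binom{2k}{k}\le4^k$ queries. The bound is therefore tight up to a factor $k^{O(\log k)}$ for constant success probability. Checking a given bijection takes only $2^k$ queries.

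Fix a prime $d$ with $3\log_2k\le d\le7\log_2k$, and define $p$ by
$$(1-p)^{2^k}=\frac1{(k-3d)!}. \tag{2}$$
Then $p\le k^22^{-k}$.

Two $k$-subsets of $[2k]$ are *adjacent* if they share $k-1$ arms, so each has $k^2$ neighbors. A family is *stable* if it has no two adjacent members. For a stable family $\mathcal G$, let $M(\mathcal G)$ be the matroid whose bases are the $k$-sets outside $\mathcal G$ (Lemma A.5). The following lemma, proved in Appendix C, establishes the promise.

**Lemma 6.2.** *Let $\mathcal R$ contain each $k$-subset of $[2k]$ independently with probability $p$. With probability $1-o(1)$, the matroid $M(\mathcal G)$ is strongly base-orderable for every stable $\mathcal G\subseteq\mathcal R$.*

*Proof of Theorem 6.1.* Fix disjoint $k$-sets $A,B$. Let $\mathcal N=\mathcal R\setminus\{A,B\}$, and let $\mathcal N^\circ$ consist of the members of $\mathcal N$ with no neighbor in $\mathcal N$. The instance is $M(\mathcal N^\circ)$.

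Fix the coins of the algorithm. We may assume that it always stops within $Q$ queries and outputs a bijection $\hat\rho(\mathcal N)$. Its queries can be simulated by at most $Q'=(k^2+1)Q$ distinct membership queries to $\mathcal N$. Let $\mathcal T(\rho)$ be the family of intermediate sets of $\rho$.

*Step 1: the output rarely avoids $\mathcal N$.* A fixed $\mathcal T(\rho)$ misses $\mathcal N$ with probability
$$\pi=(1-p)^{2^k-2}\le 2/(k-3d)!.$$
Conditioned on this event, $\mathcal N$ has the law of $\mathcal N\setminus\mathcal T(\rho)$. Hence
$$\Pr[\mathcal T(\hat\rho(\mathcal N))\cap\mathcal N=\emptyset]=\pi\sum_\rho\Pr[\hat\rho(\mathcal N\setminus\mathcal T(\rho))=\rho]. \tag{3}$$

If $\hat\rho(\mathcal N\setminus\mathcal T(\rho))=\rho$, then the run on $\mathcal N$ either outputs $\rho$ or queries a member of $\mathcal N\cap\mathcal T(\rho)$. A set $X$ is generated by a fraction $\omega(X)=1/\binom{k}{|X\setminus A|}$ of the bijections, and $\sum_X\omega(X)^2=k+1$. Each new query belongs to $\mathcal N$ with conditional probability at most $p$. By the Cauchy–Schwarz inequality, (3) is at most
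$$\pi\Big(1+p\,k!\;\mathbb E\sum_{X\text{ queried}}\omega(X)\Big)\le\pi+\pi k!\,p\sqrt{(k+1)Q'} .$$
Since $\pi k!\le2k^{3d}$, this is at most $k^{O(\log k)}\sqrt Q/2^k$.

*Step 2: from $\mathcal N$ to $\mathcal N^\circ$.* Condition on $\mathcal N^\circ$, which determines the output. If $X\in\mathcal N\setminus\mathcal N^\circ$, then the connected component $K$ of $X$ in $\mathcal N$ has some size $j\ge2$. Deleting $K$ leaves $\mathcal N^\circ$ unchanged and multiplies the probability of the configuration by $((1-p)/p)^j$. For a given $K$, this map is injective.

At most $k^{4j}$ connected families of size $j$ contain $X$, since each is traced by a walk of length $2(j-1)$. Therefore
$$\Pr[X\in\mathcal N\setminus\mathcal N^\circ\mid\mathcal N^\circ]\le\sum_{j\ge2}(2pk^4)^j=O(k^{12}4^{-k}).$$
By a union bound over fewer than $2^k$ sets, an output that avoids $\mathcal N^\circ$ also avoids $\mathcal N$ with conditional probability at least $1/2$. The success probability is thus at most twice (3).

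By Lemma 6.2, conditioning on the promise costs at most another factor of two. Averaging over the coins and choosing the worst instance completes the proof. □

## 7. Conclusion

We studied the bijection that GCW assumes to be known. It can be computed in polynomial time over each fixed finite field. Over the rationals it is $\Sigma_2^p$-hard to find, and with an oracle it requires nearly exhaustive querying, even when every pair of feasible sets has one. Recognizing strong base orderability of a rational matrix is $\Pi_3^p$-complete.

These results concern the bijection. They do not show that the conservative bandit problem itself is hard. They show that an efficient learner for general exchangeable families must interleave without computing this bijection.

Two questions remain. First, our bounds do not settle the running time when (1) is required only for sets $J$ of constant size at least two. Second, we do not know whether the partition promised by the Davies–McDiarmid theorem can be found efficiently without the bijections.

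## A. Known Results

A *gammoid* is a matroid on a set of vertices of a digraph. Its independent sets are those that can be linked to a fixed set of sinks by vertex-disjoint paths.

**Theorem A.1** (Brualdi, 1969; Mason, 1972; see Bonin & Savitsky, 2016). *The class of strongly base-orderable matroids is closed under minors, contains all gammoids, and does not contain the cycle matroid $M(K_4)$.*

**Theorem A.2** (Geelen et al., 2007; Hliněný & Oum, 2008). *For each prime power $q$, there is $w$ such that every $\mathrm{GF}(q)$-representable matroid without an $M(K_4)$-minor has branch-width at most $w$. For fixed $q$ and $w$, a branch decomposition of width at most $w$, if one exists, can be found from a representation in cubic time.*

**Theorem A.3** (Stockmeyer, 1976; Wrathall, 1976). *For 3-CNFs $\varphi$, deciding $\exists x\forall z\,\neg\varphi$ is $\Sigma_2^p$-complete, and deciding $\forall y\exists x\forall z\,\neg\varphi$ is $\Pi_3^p$-complete.*

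**Theorem A.4** (Valiant & Vazirani, 1986). *If satisfiability is decidable in polynomial time for circuits with at most one satisfying input, then $\mathrm{NP}=\mathrm{RP}$.*

**Lemma A.5** (see Knuth, 1974). *The $k$-subsets of $[2k]$ outside a stable family are the bases of a matroid in which all smaller sets are independent.*

**Lemma A.6** (Harris, 1960). *Two decreasing functions of finitely many independent bits have nonnegative covariance.*

**Lemma A.7** (Chernoff bound). *Let $Z$ be a sum of independent variables in $[0,1/\ell]$ with $\mathbb EZ\le\mu\le\theta$. Then $\Pr[Z\ge\theta]\le(e\mu/\theta)^{\theta\ell}$.*

## B. Missing Proofs in Section 5

### B.1. The Rational Representation

*Proof of Lemma 5.3.* Number the legs so that the $r+1$ copies of each variable are consecutive, and add equations stating that these copies are equal. Combine all equations using successive powers of a sufficiently large integer. Dividing by the nonzero right-hand side gives rationals $c_i$ of polynomial size with
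$$h\in\mathcal H\iff\sum_ic_ih_i=1\qquad(h\in\{0,1\}^k).$$

If leg $i$ is copy number $j\in\{0,\dots,r\}$ of its variable, put $\delta_i=(-1)^j\binom rj$. The $r$-th finite difference annihilates polynomials of degree below $r$. Hence $\sum\delta_ii^l=0$ over the copies of any variable, for $0\le l<r$.

For indeterminates $\xi,\eta$, let $V$ and $U$ be the $k\times r$ matrices with rows
$$v_i=(c_i,0,\dots,0)+\xi\delta_i(1,i,\dots,i^{r-1}),\qquad u_i=(1,\eta i,\dots,(\eta i)^{r-1}).$$
Put $W=I_k-VU^\top$. Represent $a_i$ by column $i$ of $I_k$ and $b_i$ by column $i$ of $W$.

For $|X|=|Y|$, the set $\{a_i:i\notin X\}\cup\{b_i:i\in Y\}$ is a basis exactly when $\det W[X,Y]\ne0$. It has $f=|Y\setminus X|$ full legs. With $K=X\cap Y$, two Schur complements give
$$\det W[X,Y]=\pm\det\begin{pmatrix}0&V_{X\setminus K}\\ U_{Y\setminus K}^\top& I_r-U_K^\top V_K\end{pmatrix}. \tag{4}$$

- If $f>r$, the first $f$ rows are dependent, so (4) is zero.
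- If $1\le f\le r$, expand along the first $f$ columns. The lowest possible power of $\eta$ is $\eta^{f(f-1)/2}$. Up to sign, its coefficient is the Vandermonde determinant of $Y\setminus K$ times the minor formed by the first $f$ columns of $V_{X\setminus K}$. In that minor, the coefficient of $\xi^f$ is $\prod_{i\in X\setminus K}\delta_i$ times the Vandermonde determinant of $X\setminus K$. Hence (4) is a nonzero polynomial.
- If $f=0$, the first row of the matrix is $(1,0,\dots,0)-\sum_{i\in K}v_i$. It vanishes when $K$ is the support of a member of $\mathcal H$. Otherwise the determinant at $\xi=\eta=0$ is $1-\sum_{i\in K}c_i\ne0$.

Thus the bases over $\mathbb Q(\xi,\eta)$ are $\mathcal S(r,\mathcal H)$.

Every minor has degree at most $k$ in $\xi$, so substituting $\eta=\xi^{k+1}$ keeps the nonzero minors nonzero. After clearing denominators, all minors have polynomial degree and integer coefficients bounded by some explicitly computable $2^b$, with $b$ polynomial in the input size. Such a nonzero polynomial does not vanish at $\xi=2^{b+2}$. This value gives the required matrix. □

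### B.2. The Graph of a Bijection

Fix two $k$-sets $A,B$ and a bijection $\rho$ between them. Form a multigraph on the legs, with one edge for each pair of $\rho$. The degree of a leg is the number of its arms in $A\triangle B$.

- A leg of degree zero is *fixed*.
- A leg of degree one is *heavy* if its other arm is in $A\cap B$, and *light* otherwise.
- A leg of degree two is *ordinary* if it has one arm in each of $A$ and $B$, and *double* otherwise.

The components are fixed legs, paths, and cycles, including loops at ordinary legs. A generated set assigns each edge to one of its ends. All generated sets have the same number of arms in a component $K$, which we call its *size* $s(K)$. For a path or cycle, this is the number of edges plus the number of heavy legs. Define
$$\operatorname{cost}(\rho)=\sum_K\lfloor s(K)/2\rfloor .$$

**Lemma B.1.** *The maximum number of full legs in a generated set is $\operatorname{cost}(\rho)$. The generated transversals are obtained by choosing a permitted pattern on each component independently. A cycle permits two complementary patterns. A heavy–light path and a fixed leg of size one each permit one pattern. Other components permit none.*

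*Proof.* A component has at most $\lfloor s(K)/2\rfloor$ full legs. On a path or cycle, list the edges in order, together with the common arm at each heavy end. Two consecutive items can be placed in the same leg, so pairing consecutive items attains the bound.

A transversal must orient each cycle cyclically. On a path, it requires the size to equal the number of legs, so exactly one end is heavy. Every edge must then be assigned away from that end. □

Thus $\rho$ is an exchange bijection in $\mathcal S(r,\mathcal H)$ exactly when its cost is at most $r$ and it generates no $T_h$ with $h\in\mathcal H$.

*Proof of Lemma 5.4.* Let $B$ contain both arms of $r$ of the given legs, no arm of the other $r$, and the arm outside $T_g$ in every remaining leg. There are $r$ heavy and $r$ light legs, and all others are ordinary.

Every bijection has $r$ paths, each running from a light leg to a heavy leg. A path with $j$ inner legs costs $1+\lfloor j/2\rfloor$. If the total cost is at most $r$, each path has at most one inner leg and every cycle is a loop.

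Let $C$ be the set of inner legs. The bijection generates every transversal that agrees with $T_g$ on $C$ and on the $2r$ given legs. Members of $\mathcal H$ already agree with $g$ on the latter, so $C$ is a certificate. □

### B.3. From Certificates to All Pairs

*Proof of Lemma 5.5.* Fix $A,B\in\mathcal S(r,\mathcal H)$. We use two operations on bijections.

- *Merging.* Take one pair from a cycle and one from another path or cycle, and swap their partners. This splices the cycle into the other component, and the sizes add. The cost is unchanged if either size is even. Merging a loop *inserts* its leg.
- *Flipping.* Swap the partners of the two arms of a double leg. The graph is unchanged, and that coordinate is complemented in all generated transversals.

We start from the following bijection. Make each ordinary leg a loop. In every non-fixed leg that is full in $A$ or $B$, mark one arm of $A\triangle B$. Pair marked arms of $A$ with marked arms of $B$ for as long as possible, and pair the remaining arms arbitrarily.

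A non-fixed leg that is full in a generated set contains a marked arm, and each pair contributes only one arm to that set. So the cost is at most the larger of the numbers of full legs of $A$ and $B$, which is at most $r$.

If no transversal is generated, we are done. Assume therefore that all fixed legs have size one and all paths are heavy–light.

**Case 1: there is no double leg.** If both $A$ and $B$ had a full leg, two marked arms would form a heavy–heavy path. By symmetry, we may thus assume $A=T_g$. Let $C$ be a certificate for $g$ with $|C|\le r$.

Suppose first that $B=T_{g'}$, and let $C'$ be a certificate for $g'$ with $|C'|\le r$. Merge the ordinary legs of $C\cup C'$ into one cycle. The cost is at most $r$. Every generated transversal agrees on all of $C\cup C'$ with $T_g$ or with $T_{g'}$, so it is not forbidden.

Otherwise, there are $j$ paths with $1\le j\le r$, one for each full leg of $B$, and each is a single edge. Insert the ordinary legs of $C$ into these paths, giving every path one leg before any receives a second. A path with $i$ inner legs costs $1+\lfloor i/2\rfloor\le\max(1,i)$, so the total is at most $\max(j,|C|)\le r$. Since $T_g$ is generated, the unique pattern on each path is that of $g$. Hence every generated transversal agrees with $T_g$ on $C$.

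**Case 2: there is a double leg.** Every cycle other than a loop alternates between double legs of $A$ and of $B$. Its size is even, so it can be merged at no cost.

*Suppose that there is no path.* Merge all non-loop cycles into one even cycle, and choose two legs $u,v$ on it, with twins $u',v'$.

If $u'$ is ordinary, insert it into the cycle at no cost. Whenever $u'$ lies on the cycle, the parity $g_u\oplus g_{u'}$ is constant over the generated transversals $T_g$. Flip $u$ if necessary to make this parity one. Then no forbidden transversal is generated. The same argument applies to $v$.

The remaining possibility is that both $u'$ and $v'$ are fixed. These two legs then determine $h_u\oplus h_v$ for every forbidden transversal $T_h$ that could be generated. Flip $u$ if necessary so that the constant $g_u\oplus g_v$ takes the other value.

*Suppose that there is a path.* Merge all non-loop cycles into a path. Every non-ordinary leg now has a constant value over the generated transversals. Choose a double leg $u$ with twin $u'$.

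If $u'$ is not ordinary, or can be inserted into a path with the cost staying at most $r$, then both values can be made constant. Flipping $u$ if necessary makes them differ, and we are done.

Otherwise every path has odd size, since insertion into an even path is free. The size of a path is two plus its number of inner legs, so every path contains a double leg. If there are $f$ double legs, the paths have total size at most $3f$. An insertion would raise the cost to at least $r+1$, so
$$(3f+1)/2\ge r+1.$$
Thus $2^f>2^{2r/3}\ge|\mathcal H|$. By flipping, we can give the double legs a constant pattern that occurs in no member of $\mathcal H$. This finishes the last case. □

### B.4. Gammoids

*Proof of Theorem 5.2.* Suppose that we are given four circuits with at most one satisfying input in total. We show how to identify an unsatisfiable one.

Write each circuit as a 0/1 linear system with the same number of solutions. An AND gate with inputs $a,b$ and output $c$ becomes $a+b=2c+e$ with a new variable $e$, and a NOT gate becomes $a+c=1$.

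For system $j$, introduce a selector $s_j$ and multiply its constant terms by $s_j$. Add $v+\bar v=s_j$, with a new variable $\bar v$, for each of its variables $v$. Finally, require $s_1+\dots+s_4=1$. The combined system has at most one solution, supported on the variables of the satisfiable circuit. Neither the all-zero nor the all-one vector is a solution.

Apply Lemma 5.3 with $r=1$. The resulting matroid is a gammoid, by the following digraph. Join each arm to a vertex for its leg, and join every leg vertex to $k-1$ sinks. Join every arm outside the forbidden transversal, or every arm if there is none, to one further sink. A $k$-set is linked to the sinks exactly when it has at most one full leg and is not forbidden.

An exchange bijection between $T_{\mathbf 0}$ and $T_{\mathbf 1}$ has cost at most one, so all but at most three legs are loops. It generates every $T_g$ with $g$ vanishing on those legs. Hence a solution, if there is one, is nonzero on one of them. At least one circuit owns none of these legs, and that circuit is unsatisfiable.

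We finish with a pruning argument in the style of Selman (1979). Given a circuit with at most one satisfying input, maintain at most three candidate prefixes. Extend each by one bit in both ways, and apply the test above repeatedly until at most three remain. At full length, check the candidates directly. Theorem A.4 then gives $\mathrm{NP}=\mathrm{RP}$. □

## C. Missing Proofs in Section 6

We first show that one bijection survives when the expected number of survivors is only linear.

**Lemma C.1.** *Let $\Sigma$ be a set of at least $n!/2$ bijections between two disjoint $n$-sets. Block each $n$-subset of their union independently with probability $1-e^{-\lambda}$, where $|\Sigma|e^{-\lambda2^n}\ge n$. For sufficiently large $n$, with probability at least $1-2^{-n/2}$, some $\tau\in\Sigma$ generates no blocked set.*

*Proof.* Increasing $\lambda$ only increases the failure probability, so assume $|\Sigma|e^{-\lambda2^n}=n$. Then $\lambda2^n\le\ln n!\le n^2$.

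Let $I_j$ indicate that the $j$-th bijection survives, and put $Z_j=\prod_{i<j}(1-I_i)$. Both $I_j$ and
$$Z_j+\sum_{i<j}I_i=\max\Big(1,\sum_{i<j}I_i\Big)$$
are decreasing in the blocked family. Lemma A.6 gives
$$\mathbb EZ_{j+1}\le(1-\mathbb EI_j)\,\mathbb EZ_j+\sum_{i<j}\operatorname{Cov}(I_i,I_j).$$
By induction, the failure probability is at most $e^{-n}+\sum_{i<j}\operatorname{Cov}(I_i,I_j)$. This is a standard bound for associated indicators; see Boutsikas & Koutras (2000).

Two bijections $\tau,\tau'$ have $2^{c(\sigma)}$ generated sets in common, where $c(\sigma)$ is the number of cycles of $\sigma=\tau^{-1}\tau'$. The covariance sum is therefore at most
$$\frac{2n^2}{n!}\sum_{\sigma\ne\mathrm{id}}\big(e^{\lambda2^{c(\sigma)}}-1\big).$$

The average of $2^{c(\sigma)}$ is $n+1$, since it counts the invariant subsets. So the terms with $\lambda2^{c(\sigma)}\le1$ contribute at most $4n^2\lambda(n+1)=O(n^52^{-n})$.

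Every other term has $n-c(\sigma)<2\log_2n$, so $\sigma$ is a product of fewer than $2\log_2n$ transpositions. There are at most $n^{4\log_2n}$ such permutations. Each summand is at most $\sqrt{n!}$, because $c(\sigma)\le n-1$. Their total contribution is at most $2n^{2+4\log_2n}/\sqrt{n!}$. The three bounds sum to less than $2^{-n/2}$ for large $n$. □

*Proof of Lemma 6.2.* Let $A,B$ be any two $k$-sets, at distance $\ell=|A\setminus B|$. Their *load* is the expected number of intermediate sets in $\mathcal R$ under a uniformly random bijection. We establish two events of probability $1-o(1)$ and then deduce the conclusion.

**Loads.** As a function of $\mathcal R$, the load is a sum of independent variables in $[0,1/\ell]$. Its mean is at most $p2^\ell\le k^22^{\ell-k}$.

For $3\le\ell\le k/2$, there are at most $4^kk^{2\ell}$ pairs. By Lemma A.7, the probability that one has load at least one is at most $4^k(ek^42^{\ell-k})^\ell$. The logarithm of this bound is convex in $\ell$, and evaluating the endpoints shows that the bound is $O(k^{12}2^{-k})$ throughout the range.

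For $k/2<\ell\le k-d$, the mean is at most $1/k$. The probability that any such pair has load at least $1/4$ is at most $16^k(4e/k)^{k/8}$.

Hence, with probability $1-o(1)$, all loads are below one in the first range and below $1/4$ in the second.

**Nearly disjoint pairs.** Suppose that $\ell>k-d$. A *split* consists of partitions $A\setminus B=A_0\cup A_1$ and $B\setminus A=B_0\cup B_1$ with $|A_0|=|B_0|=d$. Put
$$n=\ell-d,\qquad A'=(A\setminus A_0)\cup B_0,\qquad B'=(B\setminus B_0)\cup A_0 .$$
Let $\Sigma$ be the set of bijections $\tau:A_1\to B_1$ that have no intermediate set in $\mathcal R$ for either of the pairs $(A,B')$ and $(A',B)$. It depends only on sets whose intersection with $A_0\cup B_0$ is $A_0$ or $B_0$. Condition on these sets, and suppose that $|\Sigma|\ge n!/2$.

Identify each of $A_0$ and $B_0$ with $\mathbb Z_d$, and define $\sigma_j:A_0\to B_0$ by $\sigma_j(i)=i+j$. Since $d$ is prime, distinct shifts have no intermediate set in common.

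For each $j$, call an $n$-set $Y\subseteq A_1\cup B_1$ *blocked* if $(A\cap B)\cup X\cup Y\in\mathcal R$ for some intermediate set $X$ of $\sigma_j$. These events are independent over all $(j,Y)$, and they are independent of the conditioning. Each has probability $1-e^{-\lambda}$, where $e^{-\lambda}=(1-p)^{2^d-2}$. By (2) and $k-2d<n\le k-d$,
$$|\Sigma|e^{-\lambda2^n}\ge\frac{n!}{2(k-3d)!}\ge n .$$

Lemma C.1 thus gives $d$ independent trials, which all fail with probability at most $2^{-nd/2}\le2^{-kd/4}$. There are at most $6^{2k}$ choices of a pair and a split. Since $d\to\infty$, with probability $1-o(1)$ every choice with $|\Sigma|\ge n!/2$ has a successful trial.

**Conclusion.** Assume both events. Let $\mathcal G\subseteq\mathcal R$ be stable, and let $A,B$ be bases of $M(\mathcal G)$ at distance $\ell$.

- If $\ell\le1$, there are no intermediate sets.
- If $\ell=2$, there are two bijections, and each intermediate set of one is adjacent to each intermediate set of the other. By stability, one of them avoids $\mathcal G$.
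- If $3\le\ell\le k-d$, the load is below one, so some bijection has no intermediate set in $\mathcal R$.

Finally, let $\ell>k-d$. Fix $B_0$, and consider three choices of $A_0$ that share $d-1$ arms. The three resulting sets $A'$ are pairwise adjacent, as are the three sets $B'$. Hence some choice has $A',B'\notin\mathcal G$.

Both $(A,B')$ and $(A',B)$ have load below $1/4$, so $|\Sigma|\ge n!/2$ by Markov's inequality. A successful trial gives a shift $\sigma_j$ and a bijection $\tau\in\Sigma$. Every set generated by $\sigma_j\cup\tau$ is either one of $A,B,A',B'$ or lies outside $\mathcal R$. Thus $\sigma_j\cup\tau$ is an exchange bijection. □
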